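\documentclass[reqno]{amsart}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\Poly}{\mathcal P}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\boldsymbol{\mathcal Q}}
\newcommand{\Vc}{\overline V^{\mathrm c}}
\newcommand{\Nu}{\boldsymbol\nu}
\newcommand{\ua}{\underline a}
\newcommand{\us}{\underline s}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title[A short convergence proof for homogeneous multigrid]{Homogeneous multigrid for hybrid discretizations: a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

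\subjclass[2020]{65F10, 65N30, 65N55}

\begin{abstract}
We give a short proof of the convergence theorem of Di Pietro, Dong, Kanschat, Matalon, and Rupp for homogeneous multigrid applied to hybrid high-order (HHO) and other discontinuous skeletal methods. The setting is theirs: the Poisson problem with $H^{1+\alpha}$ regularity, $\frac12<\alpha\le1$, nested quasi-uniform simplicial meshes, face degree $p\ge1$, and the usual smoothing hypothesis. The variable V-cycle is a uniform preconditioner, and for $\alpha=1$ the standard V-cycle with sufficiently many smoothing steps is a uniform contraction. The proof combines Pythagoras' theorem with one estimate on a single skeleton. It needs no lifting of skeletal functions to continuous ones, no nodal averaging, and no prior energy bound for the injection operator. It uses only a subset of the original assumptions on the discretization.
\\[1ex]\noindent\textsc{Keywords.} Homogeneous multigrid, V-cycle, hybrid high-order methods, skeleton methods.
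\end{abstract}

\maketitle

\section{Introduction}

This note concerns geometric multigrid for hybrid discretizations of the Poisson problem. Its purpose is to simplify the convergence theory of Di Pietro, Dong, Kanschat, Matalon, and Rupp \cite{DDKMR} without weakening its conclusions.

Hybridized mixed methods, hybridizable discontinuous Galerkin (HDG) methods \cite{CGL}, and hybrid high-order (HHO) methods \cite{DPEL,DPD} have unknowns in the cells and on the faces. Once the cell unknowns are eliminated, a linear system on the mesh skeleton remains. The solvers of \cite{GT,CDGT} pass from this system to a hierarchy of conforming finite element spaces. A \emph{homogeneous} multigrid method keeps the skeletal discretization on all levels. Such methods were analyzed for HDG by Lu, Rupp, and Kanschat \cite{LRK1,LRK2} and proposed for HHO in \cite{DHMMRR}. Their spaces are not nested and their bilinear forms are not inherited. The central task is therefore to establish the regularity and approximation property required by the theories of Bramble, Pasciak, and Xu \cite{BPX} and of Duan, Gao, Tan, and Zhang \cite{DGTZ}.

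In \cite{DDKMR}, this is done for an abstract class of methods that contains HHO. The argument extends that of \cite{LRK2}, from which it imports several lemmas. It first proves energy stability of the injection operator by nodal averaging. It then turns the skeletal residual into a source term by a lifting into continuous polynomials of higher degree. Finally, it compares the two levels, separately for the flux and for the stabilization. More recently, Badia and Manyer \cite{BM} treated a mixed-order HHO method on agglomerated polytopal meshes, using a tailored skeletal inner product, an $L^2$ error estimate, and an analysis of two specific prolongations. Their meshes are more general, but they assume $H^2$ regularity, so neither result contains the other.

Our proof rests on three observations.
\begin{enumerate}
\item A fine skeletal function $\mu$ and its coarse Ritz quasi-projection $P_{\ell-1}\mu$ have the same energy projection $w$ onto the coarse linear finite element space. With $\gamma_\ell$ denoting the trace on the skeleton, Pythagoras' theorem gives
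\begin{equation}\label{eq:intro}
 \|\mu\|_{a_\ell}^2-\|P_{\ell-1}\mu\|_{a_{\ell-1}}^2
 =\|\mu-\gamma_\ell w\|_{a_\ell}^2-\|P_{\ell-1}\mu-\gamma_{\ell-1}w\|_{a_{\ell-1}}^2 .
\end{equation}
The left-hand side is the quantity to be estimated. Each term on the right lives on one skeleton, so one lemma bounds both.
\item In that lemma, the source term can simply be the $L^2$ Riesz representative of the residual in the discontinuous cell space.
\item Energy stability is not needed on the way. It follows from the result.
\end{enumerate}
The resulting Lemma~\ref{lem:key} and its use in Section~\ref{sec:A1} replace all of \cite[Sect.~5]{DDKMR} and the lemmas imported there. Three of the eight assumptions on the discretization are not needed for polynomial cell spaces, nor is half of a fourth.

Several ingredients are inherited. The projection onto coarse linear elements and the quasi-orthogonality behind \eqref{eq:intro} appear in \cite[Sect.~4]{LRK1}. The comparison with an auxiliary Poisson problem is classical, and for skeletal systems it goes back to \cite{GT,Tan,CDGT}. A related splitting into a cell part and a face part is built into the inner product of \cite{BM}. The passage from the regularity and approximation property to the V-cycle bounds is due to \cite{BPX,DGTZ}, and the HHO estimates are standard \cite{DPD}. We include short proofs of both, so that the only results quoted in the argument are textbook inequalities. The restrictions of \cite{DDKMR} remain: the meshes are nested, simplicial, and quasi-uniform, the face degree is at least one, and the smoothing property is a hypothesis.

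Section~\ref{sec:problem} fixes the model problem, and Section~\ref{sec:methods} the discretization and the assumptions. The algorithm and the theorems are stated in Section~\ref{sec:results}, and the proofs follow in Section~\ref{sec:analysis}. Sections~\ref{sec:hho} and~\ref{sec:injection} check the assumptions for HHO and for the three injection operators of \cite{DDKMR}.

\section{Problem formulation and notation}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$ be a bounded polytopal Lipschitz domain. We write $(\cdot,\cdot)_X$ and $\|\cdot\|_X$ for the scalar product and the norm of $L^2(X)$ or $L^2(X)^d$. For $s\ge0$, $H^{-s}$ is the dual of $H^s_0(\Omega)$. Given $f\in L^2(\Omega)$, let $u\in H^1_0(\Omega)$ solve
\begin{equation}\label{eq:poisson}
 -\Delta u=f\qquad\text{in }\Omega .
\end{equation}
We assume throughout that there are $\alpha\in(\frac12,1]$ and $c>0$ such that, for all such $f$,
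\begin{equation}\label{eq:reg}
 \|u\|_{H^{1+\alpha}}\le c\,\|f\|_{H^{\alpha-1}} .
\end{equation}
The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of the functions involved, the mesh size, the level, and the number of levels. We write $A\simeq B$ if also $B\lesssim A$.

\section{Discontinuous skeletal methods}\label{sec:methods}

Let $(\mesh_\ell)_{\ell=0,\dots,L}$ be nested, conforming, shape-regular, quasi-uniform simplicial meshes of $\Omega$, with mesh sizes $h_\ell\simeq h_{\ell-1}$. Fix $p\ge1$. We use three spaces on each level:
\begin{itemize}
\item the skeletal space $M_\ell$ of functions that are polynomials of degree at most $p$ on each face and vanish on the boundary faces;
\item a cell space $V_\ell=\prod_{T\in\mesh_\ell}V_T$, where each $V_T$ consists of polynomials of uniformly bounded degree (see Remark~\ref{rem:cells} for other choices);
\item the space $\Vc_\ell\subset H^1_0(\Omega)$ of continuous piecewise linear functions, with the trace operator $\gamma_\ell\colon\Vc_\ell\to M_\ell$.
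\end{itemize}
A discontinuous skeletal method is given by linear local solvers $\U_\ell\colon M_\ell\to V_\ell$ and $\Q_\ell\colon M_\ell\to L^2(\Omega)^d$ and a symmetric positive semi-definite stabilization $s_\ell$, such that
\[
 a_\ell(\mu,\eta):=(\Q_\ell\mu,\Q_\ell\eta)_\Omega+s_\ell(\mu,\eta)
\]
is a scalar product on $M_\ell$. Its norm is $\|\cdot\|_{a_\ell}$. The discrete solution $m_\ell\in M_\ell$ of \eqref{eq:poisson} is defined by
\begin{equation}\label{eq:discrete}
 a_\ell(m_\ell,\eta)=(f,\U_\ell\eta)_\Omega\qquad\forall\eta\in M_\ell .
\end{equation}

\subsection{Operators}

For skeletal functions, and for bulk functions through their cellwise traces, set
\[
 \langle\mu,\eta\rangle_\ell:=\sum_{T\in\mesh_\ell}\frac{|T|}{|\partial T|}(\mu,\eta)_{\partial T},
 \qquad \|\mu\|_\ell:=\langle\mu,\mu\rangle_\ell^{1/2}.
\]
The weights satisfy $|T|/|\partial T|\simeq h_\ell$. Let $\Pi^\partial_\ell\colon H^1_0(\Omega)\to M_\ell$ be the orthogonal projection for this product. Define $A_\ell\colon M_\ell\to M_\ell$ by $\langle A_\ell\mu,\eta\rangle_\ell=a_\ell(\mu,\eta)$, and let $\lambda_\ell$ be its largest eigenvalue. Given a linear injection operator $I_\ell\colon M_{\ell-1}\to M_\ell$, the restriction $I_\ell'$ and the Ritz quasi-projection $P_{\ell-1}$ are its two adjoints:
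\[
 \langle I_\ell'\mu,\eta\rangle_{\ell-1}=\langle\mu,I_\ell\eta\rangle_\ell,
 \qquad
 a_{\ell-1}(P_{\ell-1}\mu,\eta)=a_\ell(\mu,I_\ell\eta)
\]
for all $\mu\in M_\ell$ and $\eta\in M_{\ell-1}$. These definitions give
\begin{equation}\label{eq:commute}
 A_{\ell-1}P_{\ell-1}=I_\ell'A_\ell,\qquad
 a_\ell(I_\ell P_{\ell-1}\mu,\mu)=\|P_{\ell-1}\mu\|_{a_{\ell-1}}^2 .
\end{equation}

\subsection{Assumptions on the method and the injection}\label{sec:assumptions}

We keep the labels of \cite{DDKMR}. For all $\mu\in M_\ell$ and $w\in\Vc_\ell$, and for $u$ and $m_\ell$ as in \eqref{eq:poisson} and \eqref{eq:discrete}, we require
\begin{gather}
 \|\U_\ell\mu-\mu\|_\ell\lesssim h_\ell\|\mu\|_{a_\ell},\tag{HM1}\label{HM1}\\
 \U_\ell\gamma_\ell w=w,\qquad \Q_\ell\gamma_\ell w=-\nabla w,\tag{HM4}\label{HM4}\\
 \|m_\ell-\Pi^\partial_\ell u\|_{a_\ell}\lesssim h_\ell^\alpha\|u\|_{H^{1+\alpha}},\tag{HM5}\label{HM5}\\
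 \|\mu\|_{a_\ell}\lesssim h_\ell^{-1}\|\mu\|_\ell,\tag{HM6}\label{HM6}\\
 s_\ell(\gamma_\ell w,\mu)=0.\tag{HM7}\label{HM7}
\end{gather}
The assumptions (HM2), (HM3), (HM8) of \cite{DDKMR} and the lower bound in its (HM6) are omitted. For all $\eta\in M_{\ell-1}$ and $w\in\Vc_{\ell-1}$, the injection has to satisfy
\begin{gather}
 \|I_\ell\eta\|_\ell\lesssim\|\eta\|_{\ell-1},\tag{IA1}\label{IA1}\\
 I_\ell\gamma_{\ell-1}w=\gamma_\ell w.\tag{IA2}\label{IA2}
\end{gather}
By \eqref{HM4} and \eqref{HM7}, we have $\Vc_\ell\subset V_\ell$, and the trace is an isometry:
\begin{equation}\label{eq:isometry}
 a_\ell(\gamma_\ell w,\gamma_\ell v)=(\nabla w,\nabla v)_\Omega\qquad\forall v,w\in\Vc_\ell .
\end{equation}

\subsection{Standard inequalities}

We use the following facts \cite{EG,McL,SZ}. For cellwise polynomials $v$ of bounded degree and cellwise $H^s$ functions $g$, $s\in\{\alpha,1\}$, the trace inequalities read
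\begin{equation}\label{eq:trace}
 \|v\|_\ell\lesssim\|v\|_\Omega,\qquad
 \|g\|_\ell^2\lesssim\|g\|_\Omega^2+h_\ell^{2s}\sum_{T\in\mesh_\ell}|g|_{H^s(T)}^2 .
\end{equation}
The Scott--Zhang operator $J_\ell\colon H^1_0(\Omega)\to\Vc_\ell$ satisfies, for $s\in\{0,\alpha\}$ and $\psi\in H^1_0(\Omega)\cap H^{1+s}(\Omega)$,
\begin{equation}\label{eq:SZ}
 h_\ell^{-1}\|\psi-J_\ell\psi\|_\Omega+\|\nabla(\psi-J_\ell\psi)\|_\Omega\lesssim h_\ell^s\|\psi\|_{H^{1+s}} .
\end{equation}
Interpolation between $H^{-1}$ and $L^2(\Omega)$ gives
\begin{equation}\label{eq:interp}
 \|f\|_{H^{\alpha-1}}\lesssim\|f\|_\Omega^\alpha\,\|f\|_{H^{-1}}^{1-\alpha}\qquad\forall f\in L^2(\Omega).
\end{equation}
We record one consequence. Let $k\in\{j,j+1\}$ and $u\in H^1_0(\Omega)\cap H^{1+\alpha}(\Omega)$. Since $\Pi^\partial_ku-\gamma_kJ_ju=\Pi^\partial_k(u-J_ju)$, the bounds \eqref{HM6}, \eqref{eq:trace}, and \eqref{eq:SZ} yield
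\begin{equation}\label{eq:approx}
 \|\Pi^\partial_ku-\gamma_kJ_ju\|_{a_k}\lesssim h_k^{-1}\|u-J_ju\|_k\lesssim h_k^\alpha\|u\|_{H^{1+\alpha}} .
\end{equation}

\section{Multigrid algorithm and convergence results}\label{sec:results}

\subsection{Multigrid algorithm}

Let $R_\ell\colon M_\ell\to M_\ell$ be a linear smoother, $R_\ell'$ its transpose for $\langle\cdot,\cdot\rangle_\ell$, and $n_\ell\ge1$ the number of smoothing steps. As in \cite{BPX}, the two smoothers alternate. We name them so that the last pre-smoothing step uses $R_\ell$. Thus $R_\ell^i:=R_\ell$ if $n_\ell-i$ is even, and $R_\ell^i:=R_\ell'$ otherwise.

Set $B_0:=A_0^{-1}$. For $\ell\ge1$ and $b\in M_\ell$, the value $B_\ell b$ is the final $x$ of the following procedure, started from $x=0$.
\begin{enumerate}
\item For $i=1,\dots,n_\ell$, replace $x$ by $x+R_\ell^i(b-A_\ell x)$.
\item Replace $x$ by $x+I_\ell B_{\ell-1}I_\ell'(b-A_\ell x)$.
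\item For $i=n_\ell+1,\dots,2n_\ell$, replace $x$ by $x+R_\ell^i(b-A_\ell x)$.
\end{enumerate}
The standard V-cycle has $n_\ell=n$ on all levels. The variable V-cycle has
\begin{equation}\label{eq:variable}
 \rho_1n_\ell\le n_{\ell-1}\le\rho_2n_\ell
\end{equation}
with fixed $1<\rho_1\le\rho_2$.

\subsection{Main convergence results}

Let
\[
 K_\ell:=\bigl(\id-(\id-R_\ell A_\ell)(\id-R_\ell'A_\ell)\bigr)A_\ell^{-1}.
\]
Consider the following three conditions, for all $\ell\ge1$ and $\mu\in M_\ell$, with constants independent of $\ell$:
\begin{gather}
 |a_\ell(\mu-I_\ell P_{\ell-1}\mu,\mu)|\le C_1\Bigl(\frac{\|A_\ell\mu\|_\ell^2}{\lambda_\ell}\Bigr)^{\alpha}a_\ell(\mu,\mu)^{1-\alpha},\tag{A1}\label{A1}\\
 \|\mu-I_\ell P_{\ell-1}\mu\|_{a_\ell}\le C_2\|\mu\|_{a_\ell},\tag{A2}\label{A2}\\
 \frac{\|\mu\|_\ell^2}{\lambda_\ell}\le C_3\langle K_\ell\mu,\mu\rangle_\ell.\tag{A3}\label{A3}
\end{gather}
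The last one is the smoothing hypothesis. It is assumed here, as it is in \cite{DDKMR}; see \cite{BP} for Gauss--Seidel and suitably damped Jacobi smoothers.

\begin{theorem}\label{thm:A1}
Assume \eqref{eq:reg}, \eqref{HM1}, \eqref{HM4}--\eqref{HM7}, \eqref{IA1}, and \eqref{IA2}. Then \eqref{A1} holds, and \eqref{A2} holds with $C_2=C_1$.
\end{theorem}

The next two theorems therefore apply to every method and injection that satisfy the assumptions of Section~\ref{sec:assumptions}.

\begin{theorem}\label{thm:V}
Assume \eqref{A1} with $\alpha=1$, and \eqref{A3}. If $n>2C_1C_3$, then the standard V-cycle satisfies, for all $\ell\ge0$ and $\mu\in M_\ell$,
\[
 |a_\ell(\mu-B_\ell A_\ell\mu,\mu)|\le\delta\,a_\ell(\mu,\mu),\qquad
 \delta=\frac{C_1C_3}{n-C_1C_3}<1 .
\]
\end{theorem}

\begin{theorem}\label{thm:variable}
Assume \eqref{A1} with $\alpha\in(\frac12,1]$, \eqref{A3}, and \eqref{eq:variable}. There is $C_4>0$, depending only on $C_1$, $C_3$, $\alpha$, and $\rho_1$, such that, for all $\ell\ge0$ and $\mu\in M_\ell$,
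\[
 \frac{n_\ell^\alpha}{C_4+n_\ell^\alpha}\,a_\ell(\mu,\mu)\le a_\ell(B_\ell A_\ell\mu,\mu)\le\frac{C_4+n_\ell^\alpha}{n_\ell^\alpha}\,a_\ell(\mu,\mu).
\]
In particular, the condition number of $B_\ell A_\ell$ is at most $(1+C_4)^2$.
\end{theorem}

In the numbering of the arXiv version of \cite{DDKMR}, Theorem~\ref{thm:A1} contains Lemma~5.5 and Theorem~5.9, while Theorems~\ref{thm:V} and~\ref{thm:variable} are Theorems~4.1 and~4.2.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Distance to the linear finite elements}

The only estimate that uses elliptic regularity is the following one. It involves a single skeleton and no injection operator.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:reg}, \eqref{HM1}, and \eqref{HM4}--\eqref{HM7}. Let $\ell\ge1$, $k\in\{\ell-1,\ell\}$, and $\mu\in M_k$. Set $r:=h_\ell\|A_k\mu\|_k$, and define $w\in\Vc_{\ell-1}$ by
\begin{equation}\label{eq:w}
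 (\nabla w,\nabla v)_\Omega=a_k(\mu,\gamma_kv)\qquad\forall v\in\Vc_{\ell-1}.
\end{equation}
Then
\begin{equation}\label{eq:key}
 \|\mu\|_{a_k}^2-\|\nabla w\|_\Omega^2=\|\mu-\gamma_kw\|_{a_k}^2\lesssim r^{2\alpha}\bigl(r+\|\nabla w\|_\Omega\bigr)^{2-2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:isometry}, $\gamma_kw$ is the $a_k$-orthogonal projection of $\mu$ onto $\gamma_k\Vc_{\ell-1}$. This gives the equality. For the inequality, write $h:=h_\ell\simeq h_k$ and $J:=J_{\ell-1}$, and define $f\in V_k$ by
\begin{equation}\label{eq:f}
 (f,v)_\Omega=\langle A_k\mu,v\rangle_k\qquad\forall v\in V_k .
\end{equation}
Let $u$ and $m_k$ be the exact and the discrete solution for this source term.

Taking $v=f$ in \eqref{eq:f} and using \eqref{eq:trace} shows that $h\|f\|_\Omega\lesssim r$. For $v\in\Vc_{\ell-1}\subset V_k$, \eqref{eq:f} and \eqref{eq:w} give $(f,v)_\Omega=(\nabla w,\nabla v)_\Omega$. Hence, by \eqref{eq:SZ} with $s=0$,
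\[
 (f,\psi)_\Omega=(f,\psi-J\psi)_\Omega+(\nabla w,\nabla J\psi)_\Omega\lesssim\bigl(r+\|\nabla w\|_\Omega\bigr)\|\psi\|_{H^1}
\]
for all $\psi\in H^1_0(\Omega)$. This bounds $\|f\|_{H^{-1}}$, so \eqref{eq:reg} and \eqref{eq:interp} yield
\begin{equation}\label{eq:ubound}
 h^\alpha\|u\|_{H^{1+\alpha}}\lesssim\bigl(h\|f\|_\Omega\bigr)^\alpha\|f\|_{H^{-1}}^{1-\alpha}\lesssim r^\alpha\bigl(r+\|\nabla w\|_\Omega\bigr)^{1-\alpha}.
\end{equation}
Next, for $\eta\in M_k$, we take $v=\U_k\eta$ in \eqref{eq:f}. With \eqref{eq:discrete} and \eqref{HM1}, we get
\begin{equation}\label{eq:mum}
 a_k(\mu-m_k,\eta)=\langle A_k\mu,\eta-\U_k\eta\rangle_k\lesssim r\,\|\eta\|_{a_k},
\end{equation}
that is, $\|\mu-m_k\|_{a_k}\lesssim r$. Since $\gamma_kw$ is at least as close to $\mu$ as $\gamma_kJu$ is, \eqref{HM5} and \eqref{eq:approx} give
\begin{align*}
 \|\mu-\gamma_kw\|_{a_k}
 &\le\|\mu-m_k\|_{a_k}+\|m_k-\Pi^\partial_ku\|_{a_k}+\|\Pi^\partial_ku-\gamma_kJu\|_{a_k}\\
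 &\lesssim r+h^\alpha\|u\|_{H^{1+\alpha}} .
\end{align*}
Both terms are bounded by a multiple of the right-hand side of \eqref{eq:ubound}.
\end{proof}

\subsection{Proof of \eqref{A1} and \eqref{A2}}\label{sec:A1}

\begin{proof}[Proof of Theorem~\ref{thm:A1}]
Let $\mu\in M_\ell$, and let $w$ and $r$ be as in Lemma~\ref{lem:key} with $k=\ell$. By \eqref{IA2},
\[
 a_{\ell-1}(P_{\ell-1}\mu,\gamma_{\ell-1}v)=a_\ell(\mu,\gamma_\ell v)\qquad\forall v\in\Vc_{\ell-1}.
\]
Thus the lemma, with $k=\ell-1$, assigns the same $w$ to $P_{\ell-1}\mu$. By \eqref{eq:commute} and \eqref{IA1}, the corresponding residual satisfies
\[
 h_\ell\|A_{\ell-1}P_{\ell-1}\mu\|_{\ell-1}=h_\ell\|I_\ell'A_\ell\mu\|_{\ell-1}\lesssim r .
\]
We subtract the two instances of \eqref{eq:key}. The terms $\|\nabla w\|_\Omega^2$ cancel, which gives \eqref{eq:intro} and
\[
 |a_\ell(\mu-I_\ell P_{\ell-1}\mu,\mu)|=\bigl|\|\mu\|_{a_\ell}^2-\|P_{\ell-1}\mu\|_{a_{\ell-1}}^2\bigr|\lesssim r^{2\alpha}\bigl(r+\|\nabla w\|_\Omega\bigr)^{2-2\alpha}.
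\]
Now $\|\nabla w\|_\Omega\le\|\mu\|_{a_\ell}$ by \eqref{eq:key}. Moreover, \eqref{HM6} says that $\lambda_\ell\lesssim h_\ell^{-2}$, so
\[
 r^2\lesssim\frac{\|A_\ell\mu\|_\ell^2}{\lambda_\ell}\le\|\mu\|_{a_\ell}^2 .
\]
This proves \eqref{A1}.

The operator $\id-I_\ell P_{\ell-1}$ is self-adjoint for $a_\ell$. By \eqref{A1} and the last inequality, its Rayleigh quotients lie in $[-C_1,C_1]$. Its norm is therefore at most $C_1$, which is \eqref{A2}.
\end{proof}

\begin{remark}[General cell spaces]\label{rem:cells}
The spaces $V_T$ are not explicitly required to be polynomial in \cite{DDKMR}. Theorem~\ref{thm:A1} holds for arbitrary $V_T\subset H^1(T)$ if one keeps the assumption (HM3) made there, namely $\|\Q_k\eta+\nabla_k\U_k\eta\|_\Omega\lesssim h_k^{-1}\|\U_k\eta-\eta\|_k$, where $\nabla_k$ is the broken gradient. Indeed, replace $V_k$ in \eqref{eq:f} by the discontinuous piecewise linear functions, and let $\pi$ be the $L^2$ projection onto them. The only change is that $\pi\,\U_k\eta$ replaces $\U_k\eta$ in \eqref{eq:mum}, and
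\[
 \|\eta-\pi\,\U_k\eta\|_k\lesssim\|\eta-\U_k\eta\|_k+h_k\|\nabla_k\U_k\eta\|_\Omega\lesssim h_k\|\eta\|_{a_k}
\]
by \eqref{HM1} and (HM3).
\end{remark}

\subsection{Convergence of the V-cycles}

This subsection is a condensed form of the arguments in \cite{BPX,DGTZ}. Fix $\ell\ge1$ and write $n:=n_\ell$. Let $E_i:=\id-R_\ell^iA_\ell$ and $S:=E_n\cdots E_1$, and denote $a_\ell$-adjoints by a star. The smoothers alternate, so $E_{i+1}=E_i^*$ and $E_{2n}\cdots E_{n+1}=S^*$. Running the algorithm with $b=A_\ell\mu$ and using \eqref{eq:commute}, we find
\begin{equation}\label{eq:recursion}
 \id-B_\ell A_\ell=S^*\bigl(\id-I_\ell B_{\ell-1}A_{\ell-1}P_{\ell-1}\bigr)S .
\end{equation}
By induction, $B_\ell A_\ell$ is self-adjoint for $a_\ell$. For $\mu\in M_\ell$ with $\|\mu\|_{a_\ell}=1$, set
\[
 D:=1-\|S\mu\|_{a_\ell}^2,\qquad \zeta:=P_{\ell-1}S\mu,\qquad X:=\|\zeta\|_{a_{\ell-1}}^2 .
\]
Then \eqref{eq:recursion} gives
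\begin{equation}\label{eq:rayleigh}
 a_\ell(B_\ell A_\ell\mu,\mu)=D+a_{\ell-1}(B_{\ell-1}A_{\ell-1}\zeta,\zeta).
\end{equation}

\begin{lemma}\label{lem:smooth}
Assume \eqref{A1} and \eqref{A3}, and set $\varepsilon_\ell:=C_1(C_3/n_\ell)^\alpha$. Then $0\le D\le1$ and
\begin{equation}\label{eq:DX}
 |1-D-X|\le\varepsilon_\ell D^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_0:=\mu$, $e_i:=E_ie_{i-1}$, and $d_i:=\|e_i\|_{a_\ell}^2-\|e_{i+1}\|_{a_\ell}^2$. For $1\le i\le n$, the relation $E_{i+1}=E_i^*$ gives $a_\ell(e_{i+1},e_{i-1})=\|e_i\|_{a_\ell}^2$, and hence
\[
 d_{i-1}-d_i=\|e_{i-1}-e_{i+1}\|_{a_\ell}^2\ge0 .
\]
Therefore $nd_n\le d_0+\dots+d_{n-1}=D$. We apply \eqref{A3} to $A_\ell e_n$. Since $e_n=S\mu$ and $K_\ell A_\ell=\id-E_{n+1}^*E_{n+1}$, we obtain
\[
 \frac{\|A_\ell S\mu\|_\ell^2}{\lambda_\ell}\le C_3d_n\le\frac{C_3}{n}\,D .
\]
In particular $D\ge0$, that is, $\|S\mu\|_{a_\ell}\le1$. By \eqref{eq:commute}, inequality \eqref{A1} for $S\mu$ now gives \eqref{eq:DX}.
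\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
Here $\varepsilon:=\varepsilon_\ell=C_1C_3/n$ and $\delta(1-\varepsilon)=\varepsilon$. The claim is trivial on level $0$. If it holds on level $\ell-1$, then \eqref{eq:rayleigh} and two applications of \eqref{eq:DX} give
\[
 |1-a_\ell(B_\ell A_\ell\mu,\mu)|\le|1-D-X|+\delta X\le\varepsilon D+\delta(1-D+\varepsilon D)=\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
Let $t:=D+X$. By \eqref{eq:DX}, $t\le1+\varepsilon_\ell$. If $t\le1$, then also $1\le t+\varepsilon_\ell t^\alpha\le(1+\varepsilon_\ell)t^\alpha$. In all cases,
\[
 \exp(-\varepsilon_\ell/\alpha)\le D+X\le\exp(\varepsilon_\ell/\alpha).
\]
Since $D\ge0$, induction in \eqref{eq:rayleigh} shows that the Rayleigh quotients of $B_\ell A_\ell$ lie between $\exp(-\sigma_\ell)$ and $\exp(\sigma_\ell)$, where
\[
 \sigma_\ell:=\frac1\alpha\sum_{k=1}^\ell\varepsilon_k\le\frac{\kappa}{n_\ell^\alpha},\qquad
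 \kappa:=\frac{C_1C_3^\alpha}{\alpha(1-\rho_1^{-\alpha})}.
\]
The inequality uses $n_k\ge\rho_1^{\ell-k}n_\ell$. As $n_\ell^{-\alpha}\le1$, convexity of the exponential gives $\exp(\sigma_\ell)\le1+C_4n_\ell^{-\alpha}$ with $C_4:=\exp(\kappa)-1$.
\end{proof}

\begin{remark}[Order of the smoothers]
The text of \cite{DDKMR} does not specify which of the two smoothers comes first. Our convention is immaterial for symmetric smoothers. It is also immaterial for Gauss--Seidel, whose transpose is again a Gauss--Seidel sweep. In general, however, \eqref{A3} has to refer to the last pre-smoothing step, as the following example shows.

Take $z\in\ker P_{\ell-1}$ and an eigenvector $y$ for the least eigenvalue $\lambda_{\min}$ of $A_\ell$, both of unit energy. Define $R_\ell$ by $(\id-R_\ell A_\ell)\mu=\beta\,a_\ell(\mu,z)\,y$, where $\beta^2=1-\lambda_{\min}/\lambda_\ell$. Expansion in eigenvectors gives \eqref{A3} with $C_3=1$. But an even number $n$ of steps that \emph{starts} with $R_\ell$ maps $z$ to $\beta^nz$. Then $a_\ell(B_\ell A_\ell z,z)=1-\beta^{2n}$, which tends to zero as the condition number of $A_\ell$ grows.
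\end{remark}

\section{Verification of the assumptions for HHO}\label{sec:hho}

\subsection{The method}

Let $V_T=\Poly_p(T)$. For $(v,\eta)\in V_\ell\times M_\ell$, the reconstruction $\theta_\ell(v,\eta)$ is the cellwise polynomial of degree at most $p+1$ that has the same cell means as $v$ and satisfies
\begin{equation}\label{eq:theta}
 (\nabla\theta_\ell(v,\eta),\nabla\phi)_T=(\nabla v,\nabla\phi)_T+(\eta-v,\nabla\phi\cdot\Nu)_{\partial T}\qquad\forall\phi\in\Poly_{p+1}(T).
\end{equation}
Here $\Nu$ is the outward unit normal. The hybrid bilinear form is
\[
 \ua_\ell\bigl((v,\eta),(v',\eta')\bigr):=\bigl(\nabla_\ell\theta_\ell(v,\eta),\nabla_\ell\theta_\ell(v',\eta')\bigr)_\Omega+\us_\ell\bigl((v,\eta),(v',\eta')\bigr).
\]
As in \cite{DDKMR}, the stabilization $\us_\ell$ is any sum of cell contributions that satisfy \cite[Assumption~2.4]{DPD}; the classical HHO stabilization is an example. We use only the following part of that assumption: $\us_\ell$ is symmetric and positive semi-definite, $\us_\ell((w,\gamma_\ell w),\cdot)=0$ for $w\in\Vc_\ell$, and
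\begin{equation}\label{eq:stab}
 \|(v,\eta)\|_{\ua_\ell}\simeq\|\nabla_\ell v\|_\Omega+h_\ell^{-1}\|v-\eta\|_\ell .
\end{equation}
The right-hand side is a norm, since $\eta$ vanishes on $\partial\Omega$.

Static condensation defines $\U_\ell\mu$ by $\ua_\ell((\U_\ell\mu,\mu),(v,0))=0$ for all $v\in V_\ell$. We set $\Q_\ell\mu:=-\nabla_\ell\theta_\ell(\U_\ell\mu,\mu)$ and $s_\ell(\mu,\eta):=\us_\ell((\U_\ell\mu,\mu),(\U_\ell\eta,\eta))$. Then
\begin{equation}\label{eq:min}
 \|\mu\|_{a_\ell}=\|(\U_\ell\mu,\mu)\|_{\ua_\ell}=\min_{v\in V_\ell}\|(v,\mu)\|_{\ua_\ell}.
\end{equation}

\subsection{Verification of \eqref{HM1} and \eqref{HM6}}

Both follow from \eqref{eq:stab} and \eqref{eq:min}. Take $v=\U_\ell\mu$ for the first and $v=0$ for the second.

\subsection{Verification of \eqref{HM4} and \eqref{HM7}}

For a cellwise $H^{1+\alpha}$ function $\phi$, let
\[
 G(\phi;v,\eta):=\sum_{T\in\mesh_\ell}\bigl[(\nabla\phi,\nabla v)_T+(\nabla\phi\cdot\Nu,\eta-v)_{\partial T}\bigr].
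\]
Let $w\in\Vc_\ell$. By \eqref{eq:theta}, $\theta_\ell(w,\gamma_\ell w)=w$. The stabilization vanishes on $(w,\gamma_\ell w)$, so \eqref{eq:theta} with $\phi=w|_T$ gives
\begin{equation}\label{eq:G}
 \ua_\ell\bigl((w,\gamma_\ell w),(v,\eta)\bigr)=G(w;v,\eta).
\end{equation}
For $\eta=0$, this is zero by Green's formula, because $\Delta w=0$ in each cell. Hence $\U_\ell\gamma_\ell w=w$. It follows that $\Q_\ell\gamma_\ell w=-\nabla w$ and $s_\ell(\gamma_\ell w,\cdot)=0$.

\subsection{Verification of \eqref{HM5}}

Since $\alpha>\frac12$, the field $\nabla u\in H^\alpha(\Omega)^d$ has single-valued $L^2$ traces on the faces. Green's formula therefore gives $(f,v)_\Omega=G(u;v,\eta)$ for all $(v,\eta)\in V_\ell\times M_\ell$. Let $w:=J_\ell u$. By \eqref{eq:discrete}, \eqref{eq:G}, the Cauchy--Schwarz inequality, and \eqref{eq:stab},
\begin{align*}
 a_\ell(m_\ell-\gamma_\ell w,\eta)&=G(u-w;\U_\ell\eta,\eta)\\
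 &\lesssim\bigl(\|\nabla(u-w)\|_\Omega+\|\nabla(u-w)\|_\ell\bigr)\|\eta\|_{a_\ell}.
\end{align*}
As $\nabla w$ is cellwise constant, $|\nabla(u-w)|_{H^\alpha(T)}=|\nabla u|_{H^\alpha(T)}$. Thus \eqref{eq:trace} and \eqref{eq:SZ} bound the bracket by a multiple of $h_\ell^\alpha\|u\|_{H^{1+\alpha}}$, and the same bound follows for $\|m_\ell-\gamma_\ell w\|_{a_\ell}$. Adding \eqref{eq:approx} with $j=k=\ell$, which relies only on \eqref{HM6}, gives \eqref{HM5}.

\section{Injection operators for HHO}\label{sec:injection}

For $\eta\in M_{\ell-1}$, write $v:=\U_{\ell-1}\eta$ and $\theta:=\theta_{\ell-1}(v,\eta)$. The three operators studied in \cite{DHMMRR,DDKMR} vanish on boundary faces. On an interior face $F$ of $\mesh_\ell$, they are given by
\begin{gather*}
 (I^1_\ell\eta)|_F:=\begin{cases}\eta|_F&\text{if $F$ lies in a face of $\mesh_{\ell-1}$},\\ v|_F&\text{otherwise},\end{cases}\\
 (I^2_\ell\eta)|_F:=\avg{v}_F,\qquad (I^3_\ell\eta)|_F:=\pi_F^p\avg{\theta}_F .
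\end{gather*}
Here $\avg{\cdot}_F$ is the mean of the two traces, and $\pi^p_F$ is the $L^2$ projection onto $\Poly_p(F)$.

\begin{lemma}
The operators $I^1_\ell$, $I^2_\ell$, and $I^3_\ell$ satisfy \eqref{IA1} and \eqref{IA2}.
\end{lemma}

\begin{proof}
If $\eta=\gamma_{\ell-1}w$ with $w\in\Vc_{\ell-1}$, then $v=\theta=w$ by Section~\ref{sec:hho}. This gives \eqref{IA2}.

For general $\eta$, write $h:=h_{\ell-1}$. By \eqref{eq:stab}, \eqref{eq:min}, and \eqref{HM6},
\[
 h\|\nabla_{\ell-1}v\|_\Omega+h\|\nabla_{\ell-1}\theta\|_\Omega+\|v-\eta\|_{\ell-1}\lesssim h\|\eta\|_{a_{\ell-1}}\lesssim\|\eta\|_{\ell-1}.
\]
The Friedrichs and Poincar\'e inequalities on the coarse cells give
\[
 \|v\|_\Omega\lesssim h\|\nabla_{\ell-1}v\|_\Omega+\|v\|_{\ell-1},\qquad
 \|\theta-v\|_\Omega\lesssim h\|\nabla_{\ell-1}(\theta-v)\|_\Omega .
\]
Together with \eqref{eq:trace} on the fine mesh, these bounds yield $\|v\|_\ell+\|\theta\|_\ell\lesssim\|\eta\|_{\ell-1}$. Copying, averaging, and projecting are bounded in $L^2$ on the faces, and the weights on both levels are comparable to $h$. Hence \eqref{IA1} holds.
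\end{proof}

\begin{corollary}
Consider the HHO method of Section~\ref{sec:hho} with $p\ge1$, on meshes as in Section~\ref{sec:methods}, with one of the injections $I^1_\ell$, $I^2_\ell$, $I^3_\ell$. Assume \eqref{eq:reg} and \eqref{A3}. Then the variable V-cycle satisfies the bounds of Theorem~\ref{thm:variable}. If $\alpha=1$ and $n>2C_1C_3$, then the standard V-cycle satisfies the bound of Theorem~\ref{thm:V}.
\end{corollary}

\begin{proof}
Section~\ref{sec:hho} and the preceding lemma verify the assumptions of Theorem~\ref{thm:A1}, so \eqref{A1} holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM}
S.~Badia and J.~Manyer,
\emph{Geometric multigrid solvers for hybrid high-order methods on polytopal meshes},
arXiv:2603.00860 (2026).

\bibitem{BP}
J.~H. Bramble and J.~E. Pasciak,
\emph{The analysis of smoothers for multigrid algorithms},
Math. Comp. \textbf{58} (1992), 467--488.

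\bibitem{BPX}
J.~H. Bramble, J.~E. Pasciak, and J.~Xu,
\emph{The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms},
Math. Comp. \textbf{56} (1991), 1--34.

\bibitem{CDGT}
B.~Cockburn, O.~Dubois, J.~Gopalakrishnan, and S.~Tan,
\emph{Multigrid for an HDG method},
IMA J. Numer. Anal. \textbf{34} (2014), 1386--1425.

\bibitem{CGL}
B.~Cockburn, J.~Gopalakrishnan, and R.~Lazarov,
\emph{Unified hybridization of discontinuous Galerkin, mixed, and continuous Galerkin methods for second order elliptic problems},
SIAM J. Numer. Anal. \textbf{47} (2009), 1319--1365.

\bibitem{DDKMR}
D.~A. Di~Pietro, Z.~Dong, G.~Kanschat, P.~Matalon, and A.~Rupp,
\emph{Homogeneous multigrid for hybrid discretizations: application to HHO methods},
Numer. Methods Partial Differential Equations \textbf{41} (2025), e70023.
Numbering refers to arXiv:2403.15858.

\bibitem{DPD}
D.~A. Di~Pietro and J.~Droniou,
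\emph{The Hybrid High-Order Method for Polytopal Meshes},
Springer, 2020.

\bibitem{DPEL}
D.~A. Di~Pietro, A.~Ern, and S.~Lemaire,
\emph{An arbitrary-order and compact-stencil discretization of diffusion on general meshes based on local reconstruction operators},
Comput. Methods Appl. Math. \textbf{14} (2014), 461--472.

\bibitem{DHMMRR}
D.~A. Di~Pietro, F.~H\"ulsemann, P.~Matalon, P.~Mycek, U.~R\"ude, and D.~Ruiz,
\emph{An $h$-multigrid method for hybrid high-order discretizations},
SIAM J. Sci. Comput. \textbf{43} (2021), S839--S861.

\bibitem{DGTZ}
H.-Y. Duan, S.-Q. Gao, R.~C.~E. Tan, and S.~Zhang,
\emph{A generalized BPX multigrid framework covering nonnested V-cycle methods},
Math. Comp. \textbf{76} (2007), 137--152; erratum, ibid., 2251.

\bibitem{EG}
A.~Ern and J.-L. Guermond,
\emph{Finite Elements I: Approximation and Interpolation},
Springer, 2021.

\bibitem{GT}
J.~Gopalakrishnan and S.~Tan,
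\emph{A convergent multigrid cycle for the hybridized mixed method},
Numer. Linear Algebra Appl. \textbf{16} (2009), 689--714.

\bibitem{LRK1}
P.~Lu, A.~Rupp, and G.~Kanschat,
\emph{Homogeneous multigrid for HDG},
IMA J. Numer. Anal. \textbf{42} (2022), 3135--3153.
Numbering refers to arXiv:2011.14018.

\bibitem{LRK2}
P.~Lu, A.~Rupp, and G.~Kanschat,
\emph{Analysis of injection operators in geometric multigrid solvers for HDG methods},
SIAM J. Numer. Anal. \textbf{60} (2022), 2293--2317; arXiv:2104.00118.

\bibitem{McL}
W.~McLean,
\emph{Strongly Elliptic Systems and Boundary Integral Equations},
Cambridge University Press, 2000.

\bibitem{SZ}
L.~R. Scott and S.~Zhang,
\emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions},
Math. Comp. \textbf{54} (1990), 483--493.

\bibitem{Tan}
S.~Tan,
\emph{Iterative solvers for hybridized finite element methods},
Ph.D. thesis, University of Florida, 2009.

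\end{thebibliography}

\end{document}
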